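\documentclass{scrartcl}
\KOMAoptions{paper=letter}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tc}{\mathit{TC}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak}

\title{Characterizing Dominant Set Rules without Non-Imposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brandt and Lederer proved that a pairwise, neutral, homogeneous, and non-imposing social choice correspondence (SCC) is Fishburn-strategyproof iff it is a robust dominant set rule. They left open whether non-imposition is needed. We show that it is not, and that for even numbers of voters a characterization is possible without homogeneity as well: on such electorates, a pairwise and neutral SCC is strategyproof iff it returns dominant sets and satisfies a robustness condition on majority margins. With homogeneity, exactly $2^{m-1}$ SCCs on $m$ alternatives remain. We also remove homogeneity from their characterization of the top cycle. If a strategyproof pairwise SCC can return every non-empty set on electorates of a given parity, then it agrees with the top cycle on these electorates whenever all majority margins exceed, in absolute value, a constant that depends on the SCC.
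\end{abstract}

\section{Introduction}

The theorem of \citet{Gibb73} and \citet{Satt75} leaves no reasonable strategyproof way to elect a single winner from three or more alternatives. The outlook improves for social choice correspondences (SCCs), which may return several tied winners, provided that voters compare sets by the extension of \citet{Fish72}. A prominent strategyproof SCC is the \emph{top cycle}. It selects the smallest \emph{dominant set}, that is, the smallest non-empty set whose members defeat all other alternatives in majority comparisons.

\citet{BrLe23} showed that dominant sets are hard to avoid among \emph{pairwise} SCCs, which use only the majority margins. According to their first theorem, every strategyproof pairwise SCC that is neutral, homogeneous, and non-imposing returns dominant sets. According to their second theorem, the top cycle is the only strategyproof, pairwise, and homogeneous SCC that can return every non-empty set.

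These results do not cover two natural ways of designing a cautious voting rule. The first is to never declare a unique winner, as when drawing up a shortlist. This violates non-imposition, and Brandt and Lederer state as an open problem whether that axiom can be omitted from their first theorem. The second is to discard an alternative only if it loses by some minimum number of votes, which violates homogeneity. Both axioms are central to the existing proof, which begins by deducing from them that Condorcet winners are uniquely chosen. That intermediate statement is false when either axiom is dropped.

In this paper, we remove both assumptions. Our first theorem characterizes all neutral, pairwise, and strategyproof SCCs on electorates of even size: they are the \emph{margin-robust} dominant set rules. A weak form of neutrality suffices, but the statement does not extend to odd electorates in general. Adding homogeneity yields an explicit list for all electorates. One fixes a set of admissible cardinalities and returns the smallest dominant set of admissible cardinality. This settles the open problem. Finally, we dispense with both neutrality and homogeneity for pairwise SCCs that can return every non-empty set on the electorates of one parity. On these electorates, strategyproofness then forces the SCC to coincide with the top cycle, except when some majority comparison is decided by a bounded number of votes.

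\section{Related Work}

\citet{Gard76} gave early examples of SCCs that are strategyproof for Fishburn's extension, and \citet{BrBr11} provide sufficient conditions that cover the top cycle. On the negative side, \citet{BrGe16} showed that, for at least five alternatives, this notion of strategyproofness conflicts with Pareto-optimality for neutral SCCs that only use the majority relation. \citet{BSS22} obtained a similar impossibility for anonymous SCCs when voters may be indifferent. Pairwise SCCs go back to the class C2 of \citet{Fish77} and were axiomatized by \citet{DHP25}.

The closest work, and to our knowledge the strongest previous characterization, is that of \citet{BrLe23}. Their Remark~1 poses the question about non-imposition. Their Remark~3 states, without proof, that neutral, pairwise, and strategyproof SCCs on $m\neq 4$ alternatives return dominant sets even without homogeneity, if non-imposition is strengthened to unanimity. That remark also covers odd electorates, whereas our Theorem~\ref{thm:neutral} needs no form of unanimity or non-imposition. Conditions (M1) and (N1) below are taken from their Remarks~3 and~4, and their Remark~10 observes that shifted majority relations give rise to strategyproof SCCs.

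We also reuse several of their techniques: adding two voters with opposite rankings, pushing down unchosen alternatives, and introducing majority ties within the choice set. The main new ingredient is a construction that restricts a strategyproof rule to fewer alternatives and thereby allows an induction on $m$. Our proofs do not rely on their theorems.

\section{Preliminaries}

Let $A$ be a set of $m\ge 2$ alternatives. A \emph{profile} $R$ assigns a strict total order $\succ_i$ on $A$ to each voter $i$ of a finite non-empty electorate $N\subseteq\mathbb N$. It is \emph{even} or \emph{odd} according to the parity of $|N|$. The \emph{majority margin} of $x$ over $y$ is
\[
g_R(x,y)=|\{i\in N\colon x\succ_i y\}|-|\{i\in N\colon y\succ_i x\}|.
\]
For $x\neq y$, it has the same parity as $|N|$.

Given a skew-symmetric matrix $g$ on $A$, a non-empty set $X$ is \emph{dominant} in $g$ if $g(x,y)>0$ for all $x\in X$ and $y\in A\setminus X$. The set $A$ is always dominant. Any two dominant sets $X,Y$ are nested, because $x\in X\setminus Y$ and $y\in Y\setminus X$ would have positive margins over each other. Two alternatives $x,y$ are \emph{twins} in $g$ if $g(x,z)=g(y,z)$ for all $z\in A$; in particular, $g(x,y)=0$.

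\subsubsection*{Social Choice Correspondences}

An SCC $f$ maps each profile to a non-empty subset of $A$. It is a \emph{dominant set rule} if $f(R)$ is always dominant in $g_R$. Such a rule is \emph{robust} if $f(R')\subseteq f(R)$ whenever $f(R)$ is dominant in $g_{R'}$. The top cycle $\tc(R)$ is the smallest dominant set in $g_R$. An SCC is
\begin{itemize}
\item \emph{pairwise} if $g_R=g_{R'}$ implies $f(R)=f(R')$;
\item \emph{homogeneous} if $f(kR)=f(R)$, where $kR$ consists of $k\ge1$ copies of $R$;
\item \emph{non-imposing} if each singleton is returned for some profile, and \emph{set non-imposing} if each non-empty set is;
\item \emph{neutral} if permuting the alternatives in a profile permutes the choice set in the same way.
\end{itemize}
We only need two consequences of neutrality, and call $f$ \emph{weakly neutral} if it satisfies both.
\begin{itemize}
\item[(N1)] If $x$ and $y$ are twins in $g_R$, then $x\in f(R)$ iff $y\in f(R)$.
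\item[(N2)] If a set is returned for some even profile, then so is every set of the same size.
\end{itemize}

\subsubsection*{Fishburn's Extension and Strategyproofness}

For an order $\succ$, write $X\succ Y$ if $x\succ y$ for all $x\in X$ and $y\in Y$. Fishburn's extension compares distinct sets by
\[
Y\succ^F X\quad\text{iff}\quad Y\setminus X\succ X\ \text{ and }\ Y\succ X\setminus Y.
\]
Thus, a voter gains by moving from $X$ to $Y$ iff she ranks the sets $Y\setminus X$, $X\cap Y$, and $X\setminus Y$ in this order. An SCC is \emph{strategyproof} if $f(R')\succ_i^F f(R)$ never holds for profiles $R,R'$ that differ only in the order of voter $i$.

A manipulation preserves the electorate, and even and odd profiles never have the same margins. Without homogeneity, an SCC may therefore behave in unrelated ways on the two classes. Throughout, $\D$ denotes either the class of all even profiles or the class of all odd profiles. A property holds \emph{on $\D$} if it holds when only profiles in $\D$ are considered.

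\section{Results}

We first recall the two theorems of \citet{BrLe23}. Their Theorem~1 says that a pairwise, non-imposing, homogeneous, and neutral SCC is strategyproof iff it is a robust dominant set rule. Their Theorem~2 says that $\tc$ is the only pairwise, strategyproof, set non-imposing, and homogeneous SCC.

When homogeneity is dropped, the sizes of the margins can matter, and robustness has to be adapted. An SCC $f$ is \emph{margin-robust} on $\D$ if the following holds for all $R,R'\in\D$ such that $g_{R'}(x,y)\ge g_R(x,y)$ for all $x\in f(R)$ and $y\notin f(R)$.
\begin{itemize}
\item[(M1)] $f(R')\subseteq f(R)$.
\item[(M2)] If $g_{R'}(x,y)=g_R(x,y)$ for all $x,y\in f(R)$, then $f(R')=f(R)$.
\end{itemize}
In words, no new winner appears as long as the winners keep their margins over the losers, and a winner can then drop out only if a comparison among the winners changes.

\begin{theorem}\label{thm:neutral}
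Let $f$ be a pairwise and weakly neutral SCC. Then $f$ is strategyproof on even profiles iff it is a margin-robust dominant set rule on even profiles.
\end{theorem}

The difficult part is to show that all choice sets are dominant. We proceed by induction on $m$. First, we prove that making one alternative lose to all others by sufficiently large margins induces a well-defined strategyproof rule on the remaining alternatives. By the induction hypothesis, every choice set that omits at least two alternatives is then dominant. Next, we show that in a counterexample with minimal margins, all chosen alternatives are tied with each other and weakly defeat the single unchosen one. From there, a sequence of modifications leads to a choice set that is smaller than every set in the range of the rule, which is absurd. The details are in the appendix.

For homogeneous SCCs, the characterization becomes a finite list. Given $K\subseteq\{1,\dots,m-1\}$, let $\tc_K(R)$ be the smallest dominant set in $g_R$ whose size belongs to $K\cup\{m\}$. The choice $K=\{1,\dots,m-1\}$ gives the top cycle, and $K=\emptyset$ gives the SCC that always returns $A$. For $K=\{k,\dots,m-1\}$, we obtain the smallest dominant shortlist with at least $k$ members. Each $\tc_K$ is a neutral and robust dominant set rule.

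\begin{theorem}\label{thm:list}
Let $f$ be a pairwise, weakly neutral, and homogeneous SCC. Then $f$ is strategyproof iff $f=\tc_K$ for some $K\subseteq\{1,\dots,m-1\}$. In particular, exactly $2^{m-1}$ SCCs satisfy these four axioms.
\end{theorem}

Hence, non-imposition is redundant in the first theorem of Brandt and Lederer; its only effect is to require $1\in K$. Moreover, every SCC that satisfies the four axioms always returns a superset of the top cycle.

We now turn to their second theorem. Without neutrality and homogeneity, the margin $0$ no longer plays a special role, because each pairwise comparison may be subject to a fixed handicap. Apart from this, we find the same structure as before.

\begin{theorem}\label{thm:onto}
Let $\D$ be the class of even profiles or the class of odd profiles, and let $f$ be a pairwise SCC that is set non-imposing on $\D$. Then $f$ is strategyproof on $\D$ iff it is margin-robust on $\D$ and there is a skew-symmetric integer matrix $d$ such that $f(R)$ is dominant in $g_R-d$ for all $R\in\D$.

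In this case, there is a constant $C$, depending on $f$, such that $f(R)=\tc(R)$ for all $R\in\D$ with $|g_R(x,y)|\ge C$ for all distinct $x,y\in A$.
\end{theorem}

In a uniformly random profile with $n$ voters, each margin is a sum of $n$ independent signs. A fixed strategyproof SCC as in Theorem~\ref{thm:onto} therefore differs from the top cycle only on an $O(n^{-1/2})$ fraction of the $n$-voter profiles in $\D$.

The following remarks discuss the scope of these results.

\begin{remark}[Recovering the top cycle]
Theorem~\ref{thm:onto} contains the uniqueness statement of Brandt and Lederer. Let $f$ satisfy the axioms of their second theorem. By homogeneity, $f$ is set non-imposing on even profiles, and (M1) gives $f(R)=f(2tR)\subseteq\tc(R)$ for large $t$. Our proof allows $d(a,b)=g_R(a,b)$ for any even $R$ with $f(R)=\{a,b\}$. By (M2), we may assume that $\{a,b\}$ is dominant in $g_R$, so $f(R)\subseteq\tc(R)$ forces $g_R(a,b)=0$. Thus $d=0$ and $f=\tc$.
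\end{remark}

\begin{remark}[Independence of the axioms]
Let $m\ge3$. None of pairwiseness, (N1), and (N2) can be omitted from Theorems~\ref{thm:neutral} and~\ref{thm:list}. Each of the following SCCs is homogeneous and strategyproof, violates only one of these three conditions, and is not a dominant set rule.

For pairwiseness, take the SCC that returns all top-ranked alternatives \citep{Gard76}. For (N2), fix $q\in A$ and return $\{x\colon g_R(x,q)\ge0\}$. Since $q$ is always chosen, a manipulator would have to add an alternative that she ranks above $q$ or remove one that she ranks below $q$, and she can do neither. For (N1), discard a single alternative with minimal Borda score $s(x)=\sum_y g_R(x,y)$, breaking ties in a fixed order. Only a voter who ranks $x$ first and $y$ last prefers $A\setminus\{y\}$ to $A\setminus\{x\}$, and she cannot increase $s(x)-s(y)$.
\end{remark}

\begin{remark}[Odd electorates]
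Theorem~\ref{thm:neutral} fails for odd profiles, even under full neutrality. Let $m=3$. Return $A$ if all Borda scores are $0$. Otherwise, discard the alternative with the lowest score or, if there are two, the loser of their majority comparison. A voter cannot raise the score of her first choice or lower that of her last choice, which rules out manipulations to and from $A$. Every misreport by a voter who ranks $x$ first and $y$ last strictly decreases $s(x)-s(y)$, which rules out the remaining ones. Yet an alternative is discarded from a majority cycle with margins $3,1,1$. For $m=4$, the uncovered set is another counterexample \citep[Remark~2]{BrLe23}. We do not know whether there is one for $m\ge5$.
\end{remark}

\begin{remark}[Thresholds and handicaps]
Theorem~\ref{thm:neutral} admits infinitely many SCCs. For example, one may return $\{x\}$ if this set is dominant and $s(x)$ exceeds a fixed threshold, and $A$ otherwise. In Theorem~\ref{thm:onto}, the matrix $d$ cannot be omitted and $C$ cannot be chosen independently of $f$. Indeed, for every skew-symmetric $d$ with even entries, returning the smallest dominant set in $g_R-d$ is strategyproof and set non-imposing on even profiles.
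\end{remark}

\begin{remark}[Weak robustness]
Condition (M1) is the weak robustness of \citet[Remark~3]{BrLe23}. It does not suffice for strategyproofness, even for neutral and unanimous dominant set rules, so the ``if'' direction stated in that remark requires an additional condition such as (M2). To see this, let $m\ge4$ and return the smallest dominant set, but skip a two-element set unless all its margins over the other alternatives are at least $4$. This SCC satisfies (M1). Suppose that $g_R(a,b)=0$, $g_R(a,c)=g_R(b,c)=4$, and that all margins of $\{a,b,c\}$ over the rest are $4$, except that $g_R(a,e)=2$. A voter whose ranking starts with $e,a,b,c$ changes the outcome from $\{a,b,c\}$ to $\{a,b\}$ by swapping $e$ and $a$.
\end{remark}

\appendix
\section{Omitted proofs}

Section~\ref{app:notation} translates pairwise SCCs into functions on integer matrices, and Section~\ref{app:sp} describes how these functions react to small changes. Section~\ref{app:restrict} constructs restrictions to fewer alternatives. These are used for the induction in Section~\ref{app:dominance}, from which the theorems are derived in Section~\ref{app:main}.

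\subsection{Notation}\label{app:notation}

A \emph{graph} is a skew-symmetric integer matrix on $A$. We call its entries margins and denote the set of all graphs by $\G(A)$. The restriction of $g$ to $Z\times Z$ is $g|_Z$, and $Z$ is \emph{tied} in $g$ if $g|_Z=0$. For disjoint sets $S,T$, the graph $[S\to T]$ has entries $1$ on $S\times T$, $-1$ on $T\times S$, and $0$ elsewhere. We omit braces around singletons and write $Z-x$ and $Z+x$ for removing and adding an element. Let $w_Z=[Z\to A\setminus Z]$, so that $w_Z(x,y)=\mathbf 1_Z(x)-\mathbf 1_Z(y)$. Coefficients of graphs are always integers.

A \emph{rule} on $A$ maps each graph to a non-empty subset of $A$; here we also allow $|A|=1$. For orders $\succ$ and $\succ'$, let $\delta(\succ,\succ')$ be the sum of $[x\to y]$ over all pairs with $y\succ x$ and $x\succ' y$. A rule $f$ is \emph{strategyproof} if there are no $g$, $\succ$, and $\succ'$ with
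\[
f(g+\delta(\succ,\succ'))\succ^F f(g).
\]
It is \emph{dominant} if $f(g)$ is dominant in $g$ for all $g$. Conditions (N1), (M1), and (M2) apply to rules with graphs in place of margin matrices.

By the construction of \citet{McGa53}, every element of $2\G(A)$ is the margin matrix of an even profile: two opposite rankings yield $0$, and the rankings $x,y,z_1,\dots,z_{m-2}$ and $z_{m-2},\dots,z_1,x,y$ yield $2[x\to y]$. Adding one voter gives the analogous statement for odd profiles. Hence, if $d$ is a graph whose off-diagonal entries have the parity of the electorates in $\D$, then $\{g_R\colon R\in\D\}=d+2\G(A)$. A pairwise SCC $f$ thus defines a rule $f^d$ by
\[
f^d\bigl((g_R-d)/2\bigr)=f(R)\qquad\text{for all }R\in\D.
\]
If $f$ is strategyproof on $\D$, then $f^d$ is strategyproof. Indeed, we can add to any profile a voter with order $\succ$ and a voter with the opposite order without changing the margins. If the former reports $\succ'$, the margins change by $2\delta(\succ,\succ')$.

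\subsection{Implications of Strategyproofness}\label{app:sp}

Until the end of Section~\ref{app:dominance}, $f$ denotes a strategyproof rule on $A$.

\begin{lemma}\label{lem:block}
Let $S,T$ be disjoint, $X=f(g)$, and $Y=f(g+[S\to T])\neq X$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] There are $x\in S\cap Y$ and $y\in T\cap X$ that are not both in $X\cap Y$.
\item[(ii)] The set $S\cup T$ meets both $X\setminus Y$ and $Y\setminus X$ and does not contain $X\cap Y$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that both fail. Assign levels $1$, $2$, and $3$ to the members of $Y\setminus X$, $X\cap Y$, and $X\setminus Y$, respectively. Call a list sorted if its levels are non-decreasing, ignoring alternatives without a level. Form a block consisting of a sorted list of $T$ followed by a sorted list of $S$. As (i) fails, the block is sorted.

We extend it to a sorted list of $A$ in which it remains contiguous. The remaining alternatives of level $1$ go to the top, and those of level $3$ or without a level go to the bottom. If alternatives of level $2$ remain, then the block lacks level $1$ or level $3$ because (ii) fails. Place them directly above the block in the first case and directly below it otherwise. The resulting order satisfies $Y\succ^F X$. Exchanging the positions of $T$ and $S$ gives an order $\succ'$ with $\delta(\succ,\succ')=[S\to T]$, contradicting strategyproofness.
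\end{proof}

We use Lemma~\ref{lem:block} through the following special cases. Parts (a)--(c) are essentially due to \citet{BrLe23}.

\begin{lemma}\label{lem:moves}
Let $X=f(g)$.
\begin{itemize}
\item[(a)] If $Y=f(g+[x\to y])\neq X$, then the change is
\begin{itemize}
\item an \emph{entry}: $x\in Y\setminus X$ and $y\in X$;
\item an \emph{exit}: $x\in X\cap Y$ and $y\in X\setminus Y$; or
\item a \emph{reversal}: $x\in X\setminus Y$, $y\in Y\setminus X$, and $X\cap Y\neq\emptyset$.
\end{itemize}
\item[(b)] Changing margins between members of $A\setminus X$ does not change the choice set.
\item[(c)] If $X\subseteq Z$ and $t\ge0$, then $f(g+tw_Z)=X$.
\item[(d)] If $S\cup T\subseteq X$ and $Y=f(g+[S\to T])\neq X$, then $S\cap Y\neq\emptyset$ and $T\not\subseteq Y$.
\item[(e)] If $X=A$ or $X\subseteq T+x$, and $Y=f(g+[x\to T])\neq X$, then $x\in Y$.
\item[(f)] If $X=\{x\}$ and $g'(x,y)\ge g(x,y)$ for all $y$, then $f(g')=\{x\}$.
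\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{lem:block} for singletons. Each of its three cases requires $x\in X$ or $y\in X$, which gives (b). For (c), both (i) and (ii) fail for $S=Z$ and $T=A\setminus Z$, and we iterate. In (d), condition (ii) fails and (i) gives the claim. Part (e) follows from (d) if $X=A$; otherwise, (ii) fails and (i) gives $x\in Y$. For (f), no case of (a) is possible when a margin of the unique winner is raised by one, and (b) takes care of all other margins.
\end{proof}

For $Z'\subseteq Z$, we have $w_Z+w_{A\setminus Z'}=w_{Z\setminus Z'}$. Lemma~\ref{lem:moves}(c) therefore shows, for $t\ge0$, that
\begin{equation}\label{eq:push}
f(g+tw_Z)=f(g+tw_{Z\setminus Z'})\qquad\text{whenever }Z'\subseteq Z\setminus f(g+tw_Z).
\end{equation}

\begin{lemma}\label{lem:robust}
Suppose that $f$ is dominant.
\begin{itemize}
\item[(a)] If $x,y\in f(g)$ and $g(x,y)>0$, then $f(g+[y\to x])=f(g)$.
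\item[(b)] The rule $f$ satisfies (M1) and (M2).
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:moves}(d), a different choice set would contain $y$ but not $x$. It would not be dominant, since the margin of $y$ over $x$ is still at most $0$.

(b) Let $X=f(g)$ and $g'\ge g$ on $X\times(A\setminus X)$. For (M2), raise the margins of $x\in X$ over $y\notin X$ one unit at a time. The first change of the choice set would be a reversal. Then $y$ would be chosen and $x$ unchosen although $x$ has a positive margin over $y$, which is impossible. Lemma~\ref{lem:moves}(b) completes the proof of (M2).

For (M1), note that $X$ is dominant in $g'$. If $f(g')\not\subseteq X$, then $X\subsetneq f(g')$. By (a), we can set all margins within $X$ to $0$ in both $g$ and $g'$ without changing either choice set. The resulting graphs violate (M2).
\end{proof}

\subsection{Restrictions to Fewer Alternatives}\label{app:restrict}

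Let $\emptyset\neq Z\subsetneq A$. A graph $g$ is \emph{$Z$-settled} if $f(g+tw_Z)\subseteq Z$ for some $t$. By Lemma~\ref{lem:moves}(c), the same set is then chosen for all larger $t$, and we call it the \emph{value} of $g$. The set $Z$ is \emph{separable} if, for every $g$ and all large $t$, the set $f(g+tw_Z)$ is a subset or a superset of $Z$. Here and below, the meaning of ``large'' may depend on the finitely many graphs under consideration.

\begin{lemma}\label{lem:restrict}
Let $Z$ be separable. Then whether $g$ is $Z$-settled depends only on $g|_Z$. Moreover, there is a strategyproof rule $f_Z$ on $Z$ with $f_Z(g|_Z)=f(g+tw_Z)\cap Z$ for every $g$ and all large $t$. It has the following properties.
\begin{itemize}
\item[(R1)] If $f(g)\subseteq Z$, then $f(g)=f_Z(g|_Z)$.
\item[(R2)] If $f_Z(g|_Z)\neq Z$, then $f(g+tw_Z)=f_Z(g|_Z)$ for all large $t$.
\end{itemize}
\end{lemma}
\begin{proof}
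Let $g$ be $Z$-settled with value $X$, and let $x\in Z$ and $y\notin Z$. If $t$ is large and adding $[x\to y]$ to $g+tw_Z$ changes the choice set, then the change is a reversal. The new set contains $y$ but not $x$, contrary to separability. Thus, $g+[x\to y]$ is $Z$-settled with value $X$. By Lemma~\ref{lem:moves}(b), changes within $A\setminus Z$ also preserve this property. If $g'|_Z=g|_Z$, these two operations transform $g$ into $g'+sw_Z$ for some $s$. Hence, $g'$ is $Z$-settled with value $X$.

Define $f_Z(g|_Z)$ as the value of $g$ if $g$ is $Z$-settled, and as $Z$ otherwise. Properties (R1) and (R2) are immediate, and the formula for $f_Z$ follows from separability.

Suppose that $X=f_Z(h)$ and $Y=f_Z(h+\delta(\succ,\succ'))$ satisfy $Y\succ^F X$ for orders $\succ,\succ'$ on $Z$. Extend both graphs by zeros, add $tw_Z$ for a large $t$, and let $X^*$ and $Y^*$ be the respective choice sets of $f$. If $X=Z$, then $Y^*=Y\subsetneq Z\subseteq X^*$, and we append a fixed ranking of $A\setminus Z$ at the bottom of both orders. If $X\neq Z$, then $X^*=X$ and $Y^*\cap Z=Y$, and we put this ranking at the top of both orders. In either case, $Y^*\succ^F X^*$ for the extended order, contradicting the strategyproofness of $f$.
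\end{proof}

The next two lemmas show that (N1) makes all sets of size $m-1$ separable.

\begin{lemma}\label{lem:convex}
Let $f$ satisfy (N1), let $\emptyset\neq Z\subsetneq A$ and $T=A\setminus Z$, and let $h$ vanish outside $Z\times Z$. Suppose that $f(h+tw_Z)=A$ for all $t\ge t_0$. Then $f(h+v)=A$ for every graph $v$ in which $Z$ and $T$ are tied and whose entries on $Z\times T$ are at least $t_0$.
\end{lemma}
\begin{proof}
The \emph{spread} of a vector is its maximum minus its minimum. Let $Y=f(h+v)$.

First, suppose that $v(x,y)=r_x$ for all $x\in Z$ and $y\in T$. We use induction on the spread of $r$, where spread $0$ is covered by the assumption. For positive spread, let $U$ and $L$ be the subsets of $Z$ on which $r$ is maximal and minimal, respectively. By induction, $A$ is chosen at $h+v-[U\to T]$ and at $h+v-[T\to L]$. If $Y\neq A$, then Lemma~\ref{lem:moves}(d) applied to these two graphs gives $T\not\subseteq Y$ and $T\cap Y\neq\emptyset$. This contradicts (N1), because all members of $T$ are twins in $h+v$.

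In general, we use induction on the sum, over $x\in Z$, of the spreads of the rows $(v(x,y))_{y\in T}$. We have just treated sum $0$. Otherwise, pick $x$ with a non-constant row, and let $U,L\subseteq T$ be the sets on which this row is maximal and minimal. By induction, $A$ is chosen at $h+v-[x\to U]$ and at $h+v-[L\to x]$. If $Y\neq A$, then Lemma~\ref{lem:moves}(d) gives both $x\in Y$ and $x\notin Y$.
\end{proof}

\begin{lemma}\label{lem:sepI}
Let $f$ satisfy (N1), let $Z\subsetneq A$, and let $A\setminus Z$ be tied in $g$. For all large $t$, the set $f(g+tw_Z)$ equals $A$ or is contained in $Z$. In particular, if $m\ge2$, every set of size $m-1$ is separable.
\end{lemma}
\begin{proof}
We use induction on $|Z|$. If $Z=\emptyset$, then $g=w_Z=0$, and $f(0)=A$ by (N1). Let $Z\neq\emptyset$ and $T=A\setminus Z$. Write $g=h+v$, where $h$ vanishes outside $Z\times Z$ and both $Z$ and $T$ are tied in $v$. Adding a multiple of $w_Z$ to $v$ only shifts $t$, so we may assume that $v\ge0$ on $Z\times T$. We prove the claim for all $h$ simultaneously, by a second induction on the sum of these entries of $v$.

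\step{Step 1: The case $v=0$.}
Suppose that $t$ is large and $Y=f(h+tw_Z)$ is neither $A$ nor a subset of $Z$. The members of $T$ are twins, so $T\subseteq Y$ and $Z_1=Y\cap Z$ is a proper subset of $Z$. Let $h_1$ arise from $h$ by setting the margins within $Z\setminus Z_1$ to $0$. By \eqref{eq:push} and Lemma~\ref{lem:moves}(b),
\[
Y=f(h+tw_{Z_1})=f(h_1+tw_{Z_1}).
\]
The set $A\setminus Z_1$ is tied in $h_1$, and $Y$ is neither $A$ nor a subset of $Z_1$. As there are only finitely many possible sets $Z_1$, this contradicts the first induction hypothesis for large $t$.

\step{Step 2: From $v$ to $v+[x\to y]$, where $x\in Z$ and $y\in T$.}
We include in the second induction the assertion that $h+v$ is $Z$-settled whenever $h$ is, which is trivial for $v=0$.

If $h$ is not $Z$-settled, then $f(h+tw_Z)=A$ for all large $t$ by Step~1. Lemma~\ref{lem:convex} gives $f(h+v+[x\to y]+tw_Z)=A$ for all large $t$.

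Now let $h$ be $Z$-settled and $t$ large, so that $X=f(h+v+tw_Z)\subseteq Z$. It suffices to show that $Y=f(h+v+[x\to y]+tw_Z)$ equals $X$. Otherwise, the change is a reversal, so $x\notin Y$ and $y\in Y$. Put $h'=h-[x\to Z-x]$. By the second induction hypothesis, $X'=f(h'+v+tw_Z)$ equals $A$ or is contained in $Z$. In particular, $X'\neq Y$. Adding $[x\to (Z-x)+y]$ to $h'+v+tw_Z$ yields the graph at which $Y$ is chosen. Lemma~\ref{lem:moves}(e) thus gives $x\in Y$, a contradiction.
\end{proof}

We treat Theorems~\ref{thm:neutral} and~\ref{thm:onto} together. A strategyproof rule is of
\begin{itemize}
\item \emph{type I} if it satisfies (N1) and membership of a set in its range depends only on the size of the set;
\item \emph{type II} if its range contains all non-empty sets and $f(g)$ is dominant in $g$ whenever $|f(g)|=1$.
\end{itemize}

\begin{lemma}\label{lem:inherit}
If $f$ is of type I or II and $Z$ is separable, then $f_Z$ is of the same type.
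\end{lemma}
\begin{proof}
By (R1) and (R2), a proper subset of $Z$ is in the range of $f_Z$ iff it is in the range of $f$. By (R1), $Z$ is in the range of $f_Z$ if it is in the range of $f$. Hence, both range conditions are inherited. Twins in a graph on $Z$ remain twins when we extend the graph by zeros and add $tw_Z$, so (N1) is inherited. The condition on singletons is trivial if $|Z|=1$ and follows from (R2) otherwise.
\end{proof}

\begin{lemma}\label{lem:sepII}
Let $f$ be of type II, and suppose that all rules of type II on fewer alternatives are dominant. If $\emptyset\neq Z\subsetneq A$, then every graph is $Z$-settled. In particular, $Z$ is separable.
\end{lemma}
\begin{proof}
We use induction on $|Z|$. For $|Z|=1$, the claim follows from Lemma~\ref{lem:moves}(f), since $Z$ is in the range. Let $|Z|\ge2$. If $t$ is large and $f(g+tw_Z)$ omits some $x\in Z$, then \eqref{eq:push} and the induction hypothesis give $f(g+tw_Z)=f(g+tw_{Z-x})\subseteq Z$. Hence, $Z$ is separable, and $f_Z$ is dominant by Lemma~\ref{lem:inherit} and our assumption.

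If $f_Z(g|_Z)\neq Z$, then $g$ is $Z$-settled by (R2). Suppose that $f_Z(g|_Z)=Z$. If $x,y\in Z$ and $g(x,y)>0$, let $g'=g+[y\to x]$. Lemma~\ref{lem:robust}(a) gives $f_Z(g'|_Z)=Z$. For large $t$, both $f(g+tw_Z)$ and $f(g'+tw_Z)$ therefore contain $Z$, and they are equal by Lemma~\ref{lem:moves}(d). Thus, $g$ is $Z$-settled iff $g'$ is. By iterating and applying Lemma~\ref{lem:restrict}, we see that a graph $g$ with $f_Z(g|_Z)=Z$ is $Z$-settled iff the graph $0$ is. At least one such graph is $Z$-settled, namely any graph at which $f$ chooses $Z$. Hence, all of them are.
\end{proof}

\subsection{Dominance of the Choice Sets}\label{app:dominance}

The following lemma is the core of the paper. Property (P2) in its proof plays the role that Condorcet-stability has in the proof of \citet{BrLe23}: it forces a given alternative to stay in the choice set.

\begin{lemma}\label{lem:main}
Every rule of type I or II is dominant.
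\end{lemma}
\begin{proof}
We use induction on $m$. The claim is trivial for $m=1$, and for rules of type II if $m=2$. If $m=2$, $f$ is of type I, and $f(g)=\{a\}$ with $g(a,b)=-t\le0$, then $f(0)=f(g+tw_a)=\{a\}$, contrary to (N1). So let $m\ge3$.

\step{Step 1: Consequences of the induction hypothesis.}
For every $z\in A$, the set $A-z$ is separable by Lemma~\ref{lem:sepI} or~\ref{lem:sepII}. By Lemma~\ref{lem:inherit}, the induction hypothesis, and Lemma~\ref{lem:robust}, the rule $f_{A-z}$ is dominant and satisfies (M1). This has two consequences.
\begin{itemize}
\item[(P1)] If $|f(g)|\le m-2$, then $f(g)$ is dominant in $g$.
\item[(P2)] There is an integer $M\ge1$ with the following property. If $Z$ is in the range of $f$, $|Z|\le m-2$, $z\notin Z$, and $g(x,y)\ge M$ for all $x\in Z$ and $y\notin Z+z$, then $f(g)\neq A-z$.
\end{itemize}
For (P1), let $x\in f(g)$ and $y\notin f(g)$, and pick $z\notin f(g)+y$. By (R1), $f(g)=f_{A-z}(g|_{A-z})$, so $g(x,y)>0$. For (P2), fix a graph $p_Z$ with $f(p_Z)=Z$ for each $Z$ in the range, and let $M$ exceed all entries of these graphs. Then $f_{A-z}(p_Z|_{A-z})=Z$ by (R1), so $f_{A-z}(g|_{A-z})\subseteq Z\subsetneq A-z$ by (M1). Another application of (R1) shows that $f(g)\neq A-z$.

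\step{Step 2: The structure of a minimal counterexample.}
Suppose that $f$ is not dominant. Among all graphs whose choice set is not dominant, let $g$ minimize the sum of the positive entries. By (P1), $X=f(g)$ equals $A-b$ for some $b$.

Consider $x,y$ with $g(x,y)>0$, and let $g^-=g-[x\to y]$ and $Y=f(g^-)$. By minimality, $Y$ is dominant in $g^-$. As $g^-(x,y)\ge0$, it is impossible that $y\in Y$ and $x\notin Y$. Hence, $Y$ is also dominant in $g$, so $Y\neq X$, and the change from $Y$ to $X$ is not an entry. If it is an exit, then $y=b$, and if it is a reversal, then $x=b$. Thus, every non-zero margin involves $b$, and $X$ is tied in $g$ and in $g^-$. A dominant set that meets a tied set contains it, so the change cannot be a reversal. All positive margins of $g$ are therefore margins over $b$. Since $X$ is not dominant, there is $c\neq b$ with $g(c,b)=0$.

Put $B=A\setminus\{b,c\}$. Let $\mathcal C$ be the set of graphs in which $B$ and $\{b,c\}$ are tied and whose entries on $B\times\{b,c\}$ are non-negative. We have found $g\in\mathcal C$ with $f(g)=A-b$. Only $B$ and $A$ can be dominant in a graph in $\mathcal C$. By (P1), every choice set on $\mathcal C$ thus equals $B$, equals $A$, or has size $m-1$.

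\step{Step 3: All sets of size $m-2$ are in the range.}
This is clear for type II. For type I, Lemma~\ref{lem:convex} (with $Z=B$, $h=0$, and $t_0=0$) and $f(g)\neq A$ show that $Y=f(tw_B)\neq A$ for some $t\ge0$. Take the least such $t$, which is positive because $f(0)=A$. By Lemma~\ref{lem:moves}(d), $Y$ meets $B$ and does not contain $\{b,c\}$. Now (N1) gives $Y=B$, and the range condition proves the claim.

\step{Step 4: Protecting the alternative $c$.}
Starting from $g$, add $[B\to c]$ whenever the choice set is $A-b$, and add $[B\to b]$ whenever it is $A-c$. All graphs obtained are in $\mathcal C$. By Lemma~\ref{lem:moves}(d), each addition either leaves the choice set unchanged or leads to a set without the weakened alternative. Hence, the choice set is always $A-b$, $A-c$, or $B$. By (P2) with $Z=B$, each kind of addition takes place at most $M$ times, so the process reaches the choice set $B$.

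After exchanging the names of $b$ and $c$ if necessary, we have $g^1\in\mathcal C$ with $f(g^1)=A-b$ and $f(g^1+[B\to c])=B$. Let $v_x=g^1(x,b)$ for $x\in B$. By (R1), $f_{A-c}(g^1|_{A-c})=B$. Since $f_{A-c}$ is dominant, all $v_x$ are positive. Moreover, (R1), (M1) for $f_{A-c}$, and (P1) yield the following.
\begin{itemize}
\item[(P3)] If $g'(x,b)=v_x$ for all $x\in B$ and $c\notin f(g')$, then $f(g')$ is a subset of $B$ and is dominant in $g'$.
\end{itemize}

\step{Step 5: Making $c$ tie with all alternatives.}
Consider the graphs in $\mathcal C$ that have the margins $v_x$ over $b$ and a choice set of size $m-1$; the graph $g^1$ is one of them. Let $g^2$ be one that minimizes $\sum_{x\in B}g^2(x,c)$. Write $f(g^2)=A-y$, where $y\neq c$ by (P3).

Suppose that $g^2(x,c)>0$ for some $x\in B$. By minimality, $Y=f(g^2+[c\to x])$ is $A$ or $B$. The change from $A-y$ to $Y$ is not an entry because $c\neq y$, and it is not an exit because $x\in Y$. It is therefore a reversal. This means that $x=y$, that $Y=B$, and that there is $x'\in B-y$. As $B$ is dominant in $g^2+[c\to x]$ by (P1), we have $g^2(x',c)>0$. The same argument applied to $x'$ gives $x'=y$, a contradiction. Hence,
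\[
g^2=\sum_{x\in B}v_x\,[x\to b].
\]

\step{Step 6: Excluding a member of $B$.}
Let $k$ be the smallest size of a set in the range of $f$, so $k\le m-2$ by Step~3. Let $Z$ consist of $c$ and $k-1$ members of $B\setminus\{y\}$, and put $Q=B\setminus Z$. Then $Z$ is in the range, $Q\neq\emptyset$, and $A$ is partitioned into $Z$, $Q$, and $\{b\}$. We claim that there are $j\ge0$ and $q\in Q$ such that
\[
g^3=g^2+j\,[Z\to Q]\qquad\text{satisfies}\qquad f(g^3)=A-q.
\]
If $y\neq b$, take $j=0$ and $q=y$. If $y=b$, let $j\ge1$ be minimal such that the choice set differs from $A-b$; it exists by (P2). By Lemma~\ref{lem:moves}(d), $f(g^3)$ omits some $q\in Q$. The sets $Z$, $\{b,c\}$, and $Q$ are tied in $g^3$, so a dominant set other than $A$ would have to be $Z+b$ or $Q$. Neither is dominant, because $Q$ has positive margins over $b$ and $Z$ has positive margins over $Q$. Now (P1) shows that $f(g^3)=A-q$.

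\step{Step 7: Deriving the contradiction.}
The set $S=A\setminus\{q,c\}$ is in the range by Step~3. Add $[S\to c]$ to $g^3$ repeatedly. By (P2), the choice set eventually differs from $A-q$. Let $Y$ be the first new choice set and $g^4$ the graph at which it occurs. By Lemma~\ref{lem:moves}(d), $c\notin Y$. The margins of $B$ over $b$ are still the $v_x$, so (P3) shows that $Y\subseteq B$ and that $Y$ is dominant in $g^4$. From $c\notin Y$ and $g^4(c,q)=j\ge0$, we get $q\notin Y$. Since $Q$ is tied in $g^4$, it follows that $Y\cap Q=\emptyset$. Thus, $Y\subseteq Z-c$ and $|Y|<k$, contradicting the definition of $k$.
\end{proof}

\subsection{Proofs of the Main Results}\label{app:main}

From now on, $f$ again denotes an SCC. The next lemma adapts the argument by which \citet{BrLe23} show that robust dominant set rules are strategyproof.

\begin{lemma}\label{lem:sufficient}
Let $d$ be skew-symmetric. If $f$ is margin-robust on $\D$ and $f(R)$ is dominant in $g_R-d$ for all $R\in\D$, then $f$ is strategyproof on $\D$.
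\end{lemma}
\begin{proof}
Suppose that voter $i$ turns $R$ into $R'$, and that $X=f(R)$ and $Y=f(R')$ satisfy $Y\succ_i^F X$. Note that $y\succ_i x$ implies $g_{R'}(y,x)\le g_R(y,x)$.

If there are $x\in X\setminus Y$ and $y\in Y\setminus X$, then $y\succ_i x$, but dominance gives $g_R(y,x)<d(y,x)<g_{R'}(y,x)$. Hence, $X$ and $Y$ are nested.

If $Y\subsetneq X$, then $g_R\ge g_{R'}$ on $Y\times(X\setminus Y)$. Choose $R''\in\D$ with $g_{R''}=g_R+2tw_X$, where $t\ge0$ is so large that $g_{R''}\ge g_{R'}$ on $Y\times(A\setminus Y)$. Then (M2) gives $f(R'')=X$, whereas (M1) gives $f(R'')\subseteq Y$, a contradiction.

If $X\subsetneq Y$, then $g_{R'}\ge g_R$ on $X\times(Y\setminus X)$, and the same argument applies with the roles of $(R,X)$ and $(R',Y)$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
If $f$ is strategyproof on even profiles, then weak neutrality makes $f^0$ a rule of type I. By Lemmas~\ref{lem:main} and~\ref{lem:robust}, it is dominant and satisfies (M1) and (M2). As $f(R)=f^0(g_R/2)$, the SCC $f$ is a margin-robust dominant set rule on even profiles. The converse is Lemma~\ref{lem:sufficient} with $d=0$.
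\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $f$ be strategyproof, and let $K$ be the set of sizes below $m$ that its choice sets take on even profiles. Fix a profile $R$ and put $X=\tc_K(R)$. By homogeneity, $f(R)=f(2tR)$ for all $t\ge1$. By Theorem~\ref{thm:neutral}, $f(R)$ is thus dominant in $g_R$, and its size lies in $K\cup\{m\}$. Hence, $X\subseteq f(R)$. If $X\neq A$, then (N2) provides an even profile $R_X$ with $f(R_X)=X$. For large $t$, we have $2tg_R\ge g_{R_X}$ on $X\times(A\setminus X)$, and (M1) gives $f(R)=f(2tR)\subseteq X$. Therefore, $f=\tc_K$.

Conversely, $X=\tc_K(R)$ remains dominant if its margins over $A\setminus X$ do not decrease. If, in addition, the margins within $X$ are unchanged, then so are the dominant subsets of $X$. Thus, $\tc_K$ is margin-robust on both parity classes and strategyproof by Lemma~\ref{lem:sufficient}. It is clearly pairwise, neutral, and homogeneous. Finally, if $\emptyset\neq Z\subsetneq A$ and $g_R=2w_Z$, then $\tc_K(R)=Z$ iff $|Z|\in K$. Different sets $K$ therefore give different SCCs.
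\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onto}]
The direction from right to left is Lemma~\ref{lem:sufficient}. Let $f$ be strategyproof on $\D$. For each non-empty $X\subseteq A$, fix $R_X\in\D$ with $f(R_X)=X$. Define $d(a,a)=0$ and $d(a,b)=g_{R_{\{a,b\}}}(a,b)$ for $a\neq b$. This is a graph whose off-diagonal entries have the parity of $\D$. Hence, $f^d$ is a strategyproof rule whose range contains all non-empty sets.

We show that $f^d$ is of type II. Suppose that $f^d(g)=\{a\}$ and $g(a,b)\le0$ for some $b\neq a$. By the choice of $d$, there is a graph $p$ with $f^d(p)=\{a,b\}$ and $p(a,b)=0$. For large $t$, the graph $p'=p+tw_{\{a,b\}}$ satisfies $p'(a,y)\ge g(a,y)$ for all $y$. Lemma~\ref{lem:moves}(f) gives $f^d(p')=\{a\}$, whereas Lemma~\ref{lem:moves}(c) gives $f^d(p')=\{a,b\}$, a contradiction.

By Lemmas~\ref{lem:main} and~\ref{lem:robust}, $f^d$ is dominant and satisfies (M1) and (M2). In other words, $f$ is margin-robust on $\D$, and $f(R)$ is dominant in $g_R-d$ for all $R\in\D$.

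Finally, let $C$ exceed all entries of $d$ and of the matrices $g_{R_X}$. Consider $R\in\D$ with $|g_R(x,y)|\ge C$ for all $x\neq y$, and let $X=\tc(R)$. Corresponding entries of $g_R$ and $g_R-d$ have the same sign, so $f(R)$ is dominant in $g_R$ and contains $X$. Moreover, $g_R\ge g_{R_X}$ on $X\times(A\setminus X)$, so (M1) gives $f(R)\subseteq X$. Hence, $f(R)=\tc(R)$.
\end{proof}

\end{document}
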